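# The smallest eigenvalue of the local multi-resolution regression matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

The local multi-resolution projection estimator (LMPE) of [12, 13] regresses the data, cell by cell, on Daubechies scaling functions of order $r$. It discards a cell when the smallest eigenvalue of the regression matrix falls below $1/\log n$. Its analysis relies on the expected matrix being positive definite, and we determine by how much. For the extremal-phase filter and the uniform design in dimension $d$, the smallest eigenvalue of the expected matrix is $r^{-3rd}e^{O(rd)}$ (see Theorem 2.1). For the other real Daubechies filters it lies between this value and $r^{-2rd}e^{O(rd)}$, and most of them reach the upper end (see Theorem 2.2). The proof gives, for every $r\ge2$, the exact joint spectral radius of the inverse extremal-phase transition matrices and the largest pointwise Hölder exponent of that scaling function on its support. For a design density bounded above and below, it follows that the extremal-phase LMPE cannot halve the risk of the zero estimator until $\log n$ is as large as $r^{3rd}e^{-O(rd)}$. With a renormalized threshold, which uses a lower bound on the density, a number of points per cell polynomial in $r$ suffices for fixed $d$ (see Theorem 2.3).

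AMS 2000 SUBJECT CLASSIFICATIONS: Primary 42C40, 62G08; Secondary 15A18.

KEY-WORDS: Multi-resolution analysis; Local linear independence; Joint spectral radius; Random design

## 1 Introduction

### 1.1 The thresholding problem

We observe $n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)$ with $Y=f(X)+\sigma\xi$, where $\xi$ is standard normal and independent of $X$. As in [13], the design satisfies the following assumption.

(**CS1**) $X$ has a density $\mu$ on $\mathcal E=[0,1]^d$, and $0<\mu_{\min}\le\mu\le\mu_{\max}<\infty$.

A dyadic cell $\mathcal H$ of side $2^{-j}$ meets the supports of $m=(2r-1)^d$ of the tensor-product scaling functions $\varphi_{j,k}$ that span the approximation space $V_j$. Write $\varphi_{\mathcal H}$ for the vector of these functions multiplied by $\mathbb 1_{\mathcal H}$, and set

$$G_{\mathcal H}=\frac1n\sum_{i=1}^n\varphi_{\mathcal H}(X_i)\varphi_{\mathcal H}(X_i)^t .$$

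On $\mathcal H$, the LMPE $f_j^{@}$ is the least-squares fit on $\varphi_{\mathcal H}$ if $\lambda_{\min}(G_{\mathcal H})\ge\pi_n^{-1}$, and zero otherwise. The default choice is $\pi_n=\log n$.

Monnier [12, 13] proves that this estimator is nearly minimax. His proofs take $n$ so large that $\pi_n^{-1}$ lies below $\lambda_{\min}(\mathbb EG_{\mathcal H})$. Since $r$ must exceed the smoothness to be exploited, we ask how this eigenvalue depends on $r$.

### 1.2 Construction of the local Gram matrix

We recall the construction in [4, Chapter 6]. Let $r\ge2$, $\nu=r-1$ and

$$P(y)=\sum_{k=0}^{\nu}\binom{\nu+k}{k}y^k,\qquad\text{so that}\qquad(1-y)^rP(y)+y^rP(1-y)=1.\tag{1}$$

A *real factor* is a real polynomial $Q$ of degree $\nu$ with $Q(1)=1$ and $Q(z)Q(1/z)=P\big((2-z-1/z)/4\big)$. Its filter is

$$c(z)=\sum_{k=0}^{2r-1}c_kz^k=2^{-\nu}(1+z)^rQ(z),\qquad c(z)c(1/z)+c(-z)c(-1/z)=4.$$

The scaling function $\phi(x)=\sum_kc_k\phi(2x-k)$ is continuous, is supported on $[0,2r-1]$, and has orthonormal integer translates. These reproduce the polynomials of degree less than $r$.

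The standard, or *extremal-phase*, factor has all its zeros outside the unit disc. Replacing $Q$ by its reversal $z^\nu Q(1/z)$ replaces $\phi$ by $\phi(2r-1-\cdot)$, and affects none of the eigenvalues below.

For $x\in[0,1]$, let $v(x)=(\phi(x+k))_{0\le k\le2\nu}$. The refinement equation reads

$$v\Big(\frac{x+\epsilon}2\Big)=T_\epsilon v(x),\qquad T_\epsilon=(c_{2k+\epsilon-i})_{0\le k,i\le2\nu},\qquad\epsilon\in\{0,1\}.\tag{2}$$

We study the quantities

$$\Gamma=\int_0^1vv^t,\qquad\lambda=\lambda_{\min}(\Gamma),\qquad\Lambda(h)=\inf_{|I|=h}\lambda_{\min}\Big(\frac1h\int_Ivv^t\Big),$$

where $I$ runs over the subintervals of $[0,1]$. Thus $\lambda=\Lambda(1)$, and $\Lambda(h)$ describes a cell of which only a part is observed. Meyer's theorem [11] states that $\lambda>0$. With $\Gamma_d=\Gamma^{\otimes d}$, (**CS1**) gives

$$\mu_{\min}\Gamma_d\preceq\mathbb EG_{\mathcal H}\preceq\mu_{\max}\Gamma_d,\qquad\lambda_{\min}(\Gamma_d)=\lambda^d.\tag{3}$$

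## 2 Results

Meyer's theorem was extended to subintervals by Lemarié and Malgouyres [9], and to sets of positive measure by Dobrić, Gundy and Hitczenko [6]. These results are qualitative. Numerically, Cohen, Daubechies and Vial [2] observed that truncated scaling functions are badly conditioned, and Thompson et al. [16] describe a related difficulty at the end of the support. We know of no earlier determination of the order of $\log\lambda$.

Below, $C$ is an absolute constant which may change from line to line, and all $O(\cdot)$ terms have absolute constants. We set

$$\theta_r=-\log_2|c_{2r-1}|\qquad\text{for the extremal-phase factor.}$$

For example, $\theta_2\approx2.45$, $\theta_3\approx4.33$ and $\theta_4\approx6.06$. Theorem 2.1 shows that this one coefficient governs the problem, uniformly in $r$ and $h$.

**Theorem 2.1.** *For the extremal-phase factor, all $r\ge2$ and all $h\in(0,1]$,*

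$$C^{-r}\Big(\frac hr\Big)^{2\theta_r}\le\Lambda(h)\le C^r\Big(\frac hr\Big)^{2\theta_r}.$$

*Moreover $\theta_r=\frac32r+O(\log r)$, so that*

$$\lambda=r^{-3r}e^{O(r)}.$$

*The joint spectral radius of $\{T_0^{-1},T_1^{-1}\}$ is exactly $2^{\theta_r}=1/|c_{2r-1}|$.*

The global Hölder exponent of $\phi$ is a joint spectral radius built on $T_0,T_1$ themselves. It has been computed order by order, for $r\le20$ in [8] and for $r\le42$ in [10]. Pointwise exponents are studied through matrix products in [5, 14]. The largest of them turns out to have a closed form at every order.

**Corollary 2.1.** *Take the extremal-phase factor and $r\ge2$. Let $g=\langle a,v\rangle$ and $x_0\in[0,1]$. Suppose that $g(x)-q(x)=o(|x-x_0|^{\theta_r})$ as $x\to x_0$ in $[0,1]$, for some polynomial $q$. Then $g$ is a polynomial of degree less than $r$ on $[0,1]$. In particular, the largest pointwise Hölder exponent of $\phi$ on its support is $\theta_r$, and it is attained at $2r-1$.*

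All real factors have the same modulus on the unit circle. Theorem 2.2 shows that the phase changes the leading order of $\log\lambda$, and that the standard choice is the worst one up to a factor $e^{O(r)}$.

**Theorem 2.2.** *For all $r\ge2$ and every real factor,*

$$C^{-r}r^{-3r}\le\lambda\le C^rr^{-2r}.$$

*A proportion at least $1-1/r$ of the real factors satisfy $\lambda\ge C^{-r}r^{-2r}$.*

We now return to the LMPE. Put $\widetilde G_{\mathcal H}=\Gamma_d^{-1/2}G_{\mathcal H}\Gamma_d^{-1/2}$. Let $\widetilde f_j$ be the estimator obtained by keeping the least-squares fit on $\mathcal H$ if and only if $\lambda_{\min}(\widetilde G_{\mathcal H})\ge\mu_{\min}/2$. Any known positive lower bound on $\mu$ may serve as $\mu_{\min}$.

**Theorem 2.3.** *Assume* (**CS1**). *Take any real factor, any $n\ge1$, $j\ge0$ and $f\in\mathbb L_2(\mathcal E)$, and write $\|\cdot\|_\mu$ for the norm of $\mathbb L_2(\mathcal E,\mu)$.*

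*(i) For every cell and every $t>0$, we have $\mathbb P(\lambda_{\min}(G_{\mathcal H})\ge t)\le\mu_{\max}\lambda^d/t$. Moreover*

$$\mathbb E\|f-f_j^{@}\|_\mu^2\ge(1-\mu_{\max}\pi_n\lambda^d)\|f\|_\mu^2 .$$

*(ii) Let $K=\sup_{[0,1]}v^t\Gamma^{-1}v$ and $\varepsilon=m\exp\big(-\mu_{\min}n2^{-jd}/(8K^d)\big)$. Then $K\le Cr^9$. With probability at least $1-\varepsilon$, a given cell satisfies $\lambda_{\min}(\widetilde G_{\mathcal H})\ge\mu_{\min}/2$, and hence $\lambda_{\min}(G_{\mathcal H})\ge\mu_{\min}\lambda^d/2$. Moreover*

$$\mathbb E\|f-\widetilde f_j\|_\mu^2\le\Big(1+\frac{4\mu_{\max}K^d2^{jd}}{\mu_{\min}^2n}\Big)\inf_{g\in V_j}\|f-g\|_\mu^2+\frac{4\mu_{\max}^2}{\mu_{\min}^2}\,\frac{\sigma^2m2^{jd}}n+\varepsilon\|f\|_\mu^2 .$$

With the extremal phase and $\pi_n=\log n$, the LMPE therefore keeps at least half the risk of the zero estimator as long as

$$\log n\le\frac{(C^{-r}r^{3r})^d}{2\mu_{\max}}.$$

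This is consistent with [12, 13], where $r$ is fixed and $n\to\infty$. Part (ii) shows that the difficulty comes from the basis in which the threshold is applied. The deviation bound used in [13, Lemma 3.3] needs at least of order $\lambda^{-2d}$ points per cell, which is $r^{6rd}e^{O(rd)}$ for the extremal phase. Part (ii) needs of order $(Cr^9)^d\log m$.

We do not claim that the exponent $9$ is optimal. Nor do we locate a prescribed family, such as the symlets, within the range of Theorem 2.2.

The main step of the proof is Proposition 3.2. Once the polynomials are factored out, $T_0$ and $T_1$ become Hurwitz matrices up to signs. Their inverses then act as Poisson integrals, and one weighted norm controls both. Total nonnegativity of Hurwitz matrices was applied to refinable functions with positive filters by Goodman and Micchelli [7]. Here it is applied to the sign-alternated factor $Q(-z)$.

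## 3 Proofs

**Remark 3.1.** *We identify polynomials with their coefficient vectors. We write $\|\cdot\|$ for the $\ell_1$-norm and its operator norm, and $|\cdot|$ for the Euclidean norm. Passing from one to the other on $\mathbb R^{2r-1}$ costs a factor absorbed by $C^r$. We set $\beta_k=\binom{2k}k4^{-k}$. This sequence decreases, and $r^{-2}\le\beta_\nu\le1/2$.*

*By Lemma 4.1, the polynomial*

$$A(z)=\pm Q(-z)=\sum_{k=0}^\nu A_kz^k=A_0\prod_{i=1}^\nu(1+\omega_iz),\qquad A_0>0,$$

*has positive coefficients. We define*

$$R(y)=\frac{A(y)}{|A(\mathrm i\sqrt y)|^2},\qquad\varrho=\sup_{y\ge0}R(y),\qquad\vartheta^+=\nu+\log_2\varrho,\qquad\vartheta^-=-\log_2\min(|c_0|,|c_{2r-1}|).$$

*Iterating eq. (2), each dyadic interval $J=2^{-\ell}[k,k+1]\subset[0,1]$ has a matrix $T_J=T_{\epsilon_1}\cdots T_{\epsilon_\ell}$ such that $v(2^{-\ell}(x+k))=T_Jv(x)$.*

### 3.1 Proof of Theorem 2.1

*Proof of Theorem 2.1.* We show that every real factor satisfies

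$$C^{-r}(h/r)^{2\vartheta^+}\le\Lambda(h)\le C^r(h/r)^{2\vartheta^-}.\tag{4}$$

By Proposition 3.1, $\nu\le\vartheta^-\le\vartheta^+\le\theta_r$, and the last three numbers coincide for the extremal phase. Lemma 4.2 gives $\theta_r=\frac32r+O(\log r)$. So eq. (4) implies the estimates of the theorem. Also, any factor $C^{\vartheta^\pm}$ can be absorbed by $C^r$.

**Lower bound.** Let $g=\sum_{k=0}^{2\nu}a_k\phi(\cdot+k)$. Choose $L$ with $4r\le2^L<8r$, and expand $g(2^{-L}x)=\sum_kb_k\phi(x-k)$. For $0\le k\le2\nu$, the function $\phi(\cdot-k)$ is supported in $[0,2^L]$. Bessel's inequality gives

$$\sum_{k=0}^{2\nu}b_k^2\le2^L\int_0^1g^2 .$$

Let $J=2^{-L}[2\nu,2\nu+1]$. The vectors $(b_{2\nu},\dots,b_0)$ and $T_J^ta$ both represent $g$ on $J$, so they are equal by Meyer's theorem. Proposition 3.3 yields

$$\int_0^1g^2\ge2^{-L}|T_J^ta|^2\ge C^{-r}r^{-2\vartheta^+}|a|^2 .$$

Now an interval $I$ of length $h$ contains a dyadic interval $J'$ of length at least $h/4$. Applying the last bound to $T_{J'}^ta$, and Proposition 3.3 once more, we get

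$$\frac1h\int_Ig^2\ge\frac14\int_0^1\langle T_{J'}^ta,v\rangle^2\ge C^{-r}r^{-2\vartheta^+}h^{2\vartheta^+}|a|^2 .$$

**Upper bound.** After reversal we may assume that $|c_0|=2^{-\vartheta^-}$. Since $|\omega_i|\le5$ by Lemma 4.1, we have $|c(z)|\le|c_0|e^{6r|z|}$. Choose $L$ with $r/2<2^L\le r$, and put

$$b(z)=\sum_kb_kz^k=\prod_{s=0}^{L-1}c(z^{2^s}),\qquad\text{so that}\qquad\phi(x)=\sum_kb_k\phi(2^Lx-k).$$

On the circle $|z|=1/2$ we have $|b(z)|\le|c_0|^Le^{6r}$. Only the indices $k<2^L$ contribute to $\phi$ on $[0,1]$. Orthonormality and Parseval's identity on this circle give

$$\int_0^1\phi^2\le2^{-L}\sum_{k<2^L}b_k^2\le4^r|c_0|^{2L}e^{12r}\le C^rr^{-2\vartheta^-}.$$

On $[0,1]$, the refinement equation reduces to $\phi(x/2)=c_0\phi(x)$. If $h\le2^{-\ell}<2h$, then

$$\Lambda(h)\le\frac1h\int_0^h\phi^2\le2c_0^{2\ell}\int_0^1\phi^2\le C^r(h/r)^{2\vartheta^-}.$$

This proves eq. (4).

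**Joint spectral radius.** Proposition 3.3 bounds it from above by $2^{\theta_r}$. The last row of $T_1$ is $(0,\dots,0,c_{2r-1})$. Hence $1/c_{2r-1}$ is an eigenvalue of $T_1^{-1}$, which gives the reverse inequality. □

### 3.2 Useful results for the proof of Theorem 2.1

**Proposition 3.1.** *For every real factor,*

$$\sqrt2\le\frac1{\min(A_0,A_\nu)}\le\varrho\le2^{\theta_r-\nu}.$$

*For the extremal phase, the last two inequalities are equalities.*

*Proof.* We have $R(0)=1/A_0$, $R(\infty)=1/A_\nu$ and $A_0A_\nu=\beta_\nu\le1/2$. This gives the first two inequalities. Since $|c_0|=2^{-\nu}A_0$ and $|c_{2r-1}|=2^{-\nu}A_\nu$, the extremal phase has $1/A_\nu=2^{\theta_r-\nu}$. So only the last inequality remains to be proved.

From $A_0^2\prod_i|\omega_i|=\beta_\nu$ we get

$$R(y)=\beta_\nu^{-1/2}\prod_{i=1}^\nu\eta(\omega_i,y),\qquad\eta(\omega,y)=|\omega|^{1/2}\frac{|1+\omega y|}{|1+\omega^2y|}.\tag{5}$$

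As $\eta(1/\omega,1/y)=\eta(\omega,y)$, reversal turns $R(y)$ into $R(1/y)$. It therefore suffices to bound $R$ on $[0,1]$ for all factors.

Let $\zeta_i$ be the member of $\{\omega_i,1/\omega_i\}$ that lies in the unit disc. Let $R_-$ correspond to the choice $(\zeta_i)$, which is the extremal phase, and $R_+$ to the choice $(1/\zeta_i)$. If $|\zeta|<1$ and $\operatorname{Re}\zeta>0$, then $\operatorname{Re}\zeta^2\le(\operatorname{Re}\zeta)^2\le\operatorname{Re}\zeta$. Hence

$$|1+\zeta^2y|\le|1+\zeta y|,\qquad y\ge0.\tag{6}$$

This has two consequences. First, $R_-(y)\ge R_-(0)$. Second, write $\delta(\zeta)=|\zeta+y|/|1+\zeta y|$ for $y\in[0,1]$. Then

$$1-\delta(\zeta)^2=\frac{(1-y^2)(1-|\zeta|^2)}{|1+\zeta y|^2},$$

and eq. (6) gives $\delta(\zeta^2)\le\delta(\zeta)$. Since $\eta(1/\zeta,y)/\eta(\zeta,y)=\delta(\zeta)/\delta(\zeta^2)$, it follows that $R\le R_+$ on $[0,1]$.

By Lemma 3.1 below, $R_+R_-\le1/\beta_\nu$. Consequently, on $[0,1]$,

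$$R(y)\le R_+(y)\le\frac1{\beta_\nu R_-(0)}=2^{\theta_r-\nu}.\qquad\square$$

**Lemma 3.1.** *For all $y\ge0$, we have $\prod_i\eta(\zeta_i,y)\,\eta(1/\zeta_i,y)\le1$.*

*Proof.* Let $y_i$ be the zeros of $P$, so that $\zeta_i+1/\zeta_i=2-4y_i$. Put $Y_i=4y_i(1-y_i)$ and $t=4y/(1+y)^2\in[0,1]$. Expanding gives

$$(1+\zeta_iy)(1+y/\zeta_i)=(1+y)^2(1-y_it),\qquad(1+\zeta_i^2y)(1+y/\zeta_i^2)=(1+y)^2(1-Y_it).$$

The product in the lemma is thus $|\prod_i(1-y_it)|\,/\,|\prod_i(1-Y_it)|$. The polynomial

$$\prod_i(1-y_it)=t^\nu P(1/t)\Big/\binom{2\nu}\nu$$

has all its coefficients in $(0,1]$. We claim that all $\nu+1$ coefficients of $\prod_i(1-Y_it)$ are at least $1$, which proves the lemma.

Let $F(x)=(1-x)^rP(x)$ and $Y=4x(1-x)$. By eq. (1), $F-\frac12$ is odd about $x=\frac12$. So $F(x)=\frac12+(\frac12-x)S(Y)$ for a polynomial $S$ of degree at most $\nu$. Also $F(x)=1+O(x^r)$ at $0$, which forces $S(Y)=(1-Y)^{-1/2}+O(Y^r)$. Therefore $S(Y)=\sum_{k=0}^\nu\beta_kY^k$.

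Since $(x-y_i)(1-x-y_i)=(Y-Y_i)/4$, computing $4F(x)F(1-x)$ in two ways gives

$$\beta_\nu^2\,Y^r\prod_i(Y-Y_i)=1+(Y-1)S(Y)^2 .$$

For $0\le s\le\nu$, the coefficient of $Y^{2\nu+1-s}$ on the right is

$$\sum_{i=0}^s\beta_{\nu-i}\beta_{\nu-s+i}-\sum_{i=0}^{s-1}\beta_{\nu-i}\beta_{\nu-s+i+1}\ge\beta_{\nu-s}\beta_\nu\ge\beta_\nu^2,$$

because $(\beta_k)$ decreases. On the left, it is $\beta_\nu^2$ times the coefficient of $t^s$ in $\prod_i(1-Y_it)$. The claim follows. □

For a polynomial $u=\sum_ku_kz^k$, write $[u]_\epsilon=\sum_ku_{2k+\epsilon}z^k$. Then $T_\epsilon u=[cu]_\epsilon$ on polynomials of degree at most $2\nu$. We define $B_\epsilon u=[Qu]_\epsilon$ on polynomials of degree less than $\nu$.

**Proposition 3.2.** *The operators $B_0,B_1$ are invertible, and*

$$\|B_{\epsilon_\ell}^{-1}\cdots B_{\epsilon_1}^{-1}\|\le2^\nu\varrho^{\ell+1}$$

*for every choice of $\epsilon_1,\dots,\epsilon_\ell$.*

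*Proof.* Let $H_\epsilon=(A_{2k+\epsilon-i})_{0\le k,i<\nu}$ and $E=\operatorname{diag}((-1)^i)$, so that $B_\epsilon=\pm H_\epsilon E$. The matrix $H_1$ is the transposed Hurwitz matrix of $z^\nu A(1/z)$. After the order of its rows and columns is reversed, $H_0$ is the transposed Hurwitz matrix of $A$. Both polynomials have their zeros in the open left half-plane.

By Proposition 4.1, $H_\epsilon$ is invertible and all its minors are nonnegative. By Cramer's rule, $M_\epsilon=EH_\epsilon^{-1}E$ has nonnegative entries, and these are the absolute values of the entries of $B_\epsilon^{-1}$. It is therefore enough to bound products of $M_0$ and $M_1$.

Let $U=M_\epsilon W$, where $W$ is a real polynomial of degree less than $\nu$. This means that

$$A(z)U(-z)+(-1)^\epsilon A(-z)U(z)=2z^\epsilon W(-z^2).$$

The function $Z(z)=z^\epsilon U(z)/A(z)$ is analytic and bounded on the closed right half-plane. Multiplying the last identity by $(-z)^\epsilon/(A(z)A(-z))$ and taking $z=\mathrm it$, we find

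$$\operatorname{Re}Z(\mathrm it)=\frac{t^{2\epsilon}W(t^2)}{|A(\mathrm it)|^2}.$$

Poisson's formula now gives, for $x>0$,

$$\frac{U(x)}{A(x)}=\frac1\pi\int_{\mathbb R}\frac{x^{1-\epsilon}t^{2\epsilon}}{x^2+t^2}\,\frac{W(t^2)}{|A(\mathrm it)|^2}\,dt.\tag{7}$$

Introduce the norm $N(W)=\sup_{x>0}(1+x)|W(x)|/A(x)$. By the definition of $\varrho$, the last fraction in eq. (7) is at most $\varrho N(W)/(1+t^2)$ in absolute value. For both values of $\epsilon$,

$$\frac1\pi\int_{\mathbb R}\frac{x^{1-\epsilon}t^{2\epsilon}}{(x^2+t^2)(1+t^2)}\,dt=\frac1{1+x}.$$

Hence $N(M_\epsilon W)\le\varrho N(W)$.

Finally, for $k<\nu$ we have $N(z^k)\le2/\min(A_0,A_\nu)\le2\varrho$. The polynomial $U=M_{\epsilon_\ell}\cdots M_{\epsilon_1}z^k$ has nonnegative coefficients, so

$$\|U\|=U(1)\le\tfrac12A(1)N(U)\le2^\nu\varrho^{\ell+1},$$

where we used $A(1)^2=P(1)\le4^\nu$. □

**Proposition 3.3.** *The matrices $T_0,T_1$ are invertible. For every dyadic interval $J\subset[0,1]$ of length $2^{-\ell}$, we have $\|T_J^{-1}\|\le C^r2^{\ell\vartheta^+}$.*

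*Proof.* For a Laurent polynomial $u$, let $\Pi u$ be its Taylor polynomial of degree $\nu$ at $z=1$. Suppose that the exponents of $u$ lie in $[-N,N]$, with $N\ge r$. Since $\Pi z^k=\sum_{i\le\nu}\binom ki(z-1)^i$, we have

$$\|\Pi u\|\le\|u\|\sum_{i\le\nu}\frac{(4N)^i}{i!}\le\Big(\frac{4eN}\nu\Big)^\nu\|u\|.\tag{8}$$

For a polynomial $u$ of degree at most $2\nu$, write $u=\Pi u+(1-z)^rDu$, where $\deg Du<\nu$. The first $\nu$ Taylor coefficients of $(1-z)^{-r}$ sum to at most $P(1)\le4^\nu$, so $\|Du\|\le C^r\|u\|$. Because $c(z)(1-z)^r=2^{-\nu}(1-z^2)^rQ(z)$, we also have

$$T_\epsilon u=T_\epsilon\Pi u+2^{-\nu}(1-z)^rB_\epsilon Du.\tag{9}$$

Write $\equiv$ for congruence of Laurent polynomials modulo $(1-z)^r$. Then $c(-z)\equiv0$ and $c(z)c(1/z)\equiv4$. If $T_\epsilon u=w$, it follows that $2z^\epsilon w(z^2)\equiv c(z)u(z)$, and so

$$u\equiv\tfrac12z^\epsilon c(1/z)w(z^2).\tag{10}$$

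In particular, $T_\epsilon u=0$ implies $\Pi u=0$. Then $Du=0$ by eq. (9) and Proposition 3.2. Thus $T_\epsilon$ is invertible.

Take $\|u_0\|=1$ and $u_i=T_{\epsilon_i}^{-1}u_{i-1}$, so that $u_\ell=T_J^{-1}u_0$. Iterating eq. (10) gives

$$u_i\equiv z^{k_i}\,b^{(i)}(1/z)\,u_0(z^{2^i}),\qquad0\le k_i<2^i,\qquad b^{(i)}(z)=2^{-i}\prod_{s<i}c(z^{2^s}).$$

By orthonormality of the translates of $\phi$, the squared coefficients of $b^{(i)}$ sum to $2^{-i}$. There are at most $2r2^i$ of them, so $\|b^{(i)}\|\le\sqrt{2r}$. In particular $\|T_\epsilon\|\le\|c\|\le2\sqrt{2r}$. Eq. (8) with $N=2r2^i$ yields

$$\|\Pi u_i\|\le C^r2^{\nu i}.$$

Applying $D$ to eq. (9), we obtain

$$Du_i=2^\nu B_{\epsilon_i}^{-1}\big(Du_{i-1}-DT_{\epsilon_i}\Pi u_i\big).$$

We unroll this recursion and use Proposition 3.2, together with $\sqrt2\le\varrho\le C^r$:

$$\|Du_\ell\|\le C^r\Big((2^\nu\varrho)^\ell+\sum_{i=1}^\ell(2^\nu\varrho)^{\ell-i+1}2^{\nu i}\Big)\le C^r(2^\nu\varrho)^\ell .$$

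The result follows from $\|u_\ell\|\le\|\Pi u_\ell\|+2^r\|Du_\ell\|$ and $2^\nu\varrho=2^{\vartheta^+}$. □

**Remark 3.2.** *Meyer's construction of wavelets on an interval [11] starts from the nonzero restrictions of the translates of $\phi$ to $[0,N]$, where $N\ge2r-1$ is an integer. Their Gram matrix has largest eigenvalue $1$. Summing over the cells shows that its smallest eigenvalue is at least $\lambda$. It is at most $\int_{2r-2}^{2r-1}\phi^2$, a quantity bounded in Section 3.1. For the extremal phase, its condition number is therefore $r^{3r}e^{O(r)}$, which quantifies the observation in [2].*

### 3.3 Proof of Corollary 2.1

*Proof of Corollary 2.1.* Expand $q$ in powers of $x-x_0$ and drop the terms of degree greater than $\theta_r$. Suppose that a term of degree at least $r$ remains, and let $b(x-x_0)^s$ be the lowest one. Then

$$g(x)=q_0(x)+b(x-x_0)^s+o(|x-x_0|^s),\qquad\deg q_0<r,\quad b\ne0.$$

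Let $\psi$ be the associated wavelet, supported on $[0,2r-1]$. Its first nonzero moment has order $r$, so $\Psi(t)=\int(x+t)^s\psi(x)\,dx$ is a nonzero polynomial of degree $s-r$.

For large $\ell$, choose $s+1$ consecutive integers $k$ such that $\psi(2^\ell\cdot-k)$ is supported in $[0,1]$ and $k-2^\ell x_0$ stays bounded as $\ell\to\infty$. Each of these wavelets is orthogonal to $g-q_0$. After rescaling, this gives $\Psi(k-2^\ell x_0)\to0$. Along a subsequence we obtain $s+1$ distinct zeros of $\Psi$, a contradiction.

Thus $\deg q<r$, and $g-q=\langle a',v\rangle$ on $[0,1]$ for some $a'$. The lower bound of Theorem 2.1, applied to intervals shrinking to $x_0$, forces $a'=0$.

The coefficient vector of a polynomial of degree less than $r$ is itself a polynomial of degree less than $r$ in the index $k$. The coefficient vector of $\phi$ on a cell of its support is nonzero and has $2\nu\ge r$ zero entries. So $\phi$ is not such a polynomial on any of these cells, and its pointwise exponent is at most $\theta_r$ throughout its support.

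Finally, $\phi(2r-1-x/2)=c_{2r-1}\phi(2r-1-x)$ for $x\in[0,1]$. Hence $|\phi(2r-1-x)|/x^{\theta_r}$ is bounded on $(0,1]$, and the exponent $\theta_r$ is attained. □

### 3.4 Proof of Theorem 2.2

*Proof of Theorem 2.2.* The first assertion follows from eq. (4), since $\nu\le\vartheta^-$ and $\vartheta^+\le\theta_r$.

For the second, draw a real factor uniformly at random. The zeros of $P$ are simple by Lemma 4.1. So this amounts to choosing between $\zeta_i$ and $1/\zeta_i$ with a fair coin, independently for each real zero and each conjugate pair. By eq. (5) and Lemma 3.1,

$$\mathbb E\log R(y)\le-\tfrac12\log\beta_\nu\le\log r .$$

Let $y\in[0,1]$ and $\omega=\zeta_i^{\pm1}$. Lemma 4.1 gives $1\le|1+\omega y|\le6$ and

$$26\ge|1+\omega^2y|=|1+\mathrm i\omega\sqrt y|\,|1-\mathrm i\omega\sqrt y|\ge\cos^2(\arg\omega)\ge\frac1{36r^4}.$$

Hence $|\log\eta(\omega,y)|\le C\log r$, and $\log R$ is $Cr^5$-Lipschitz on $[0,1]$. By Hoeffding's inequality, for each fixed $y\in[0,1]$ and a suitable $C$,

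$$\mathbb P\big(\log R(y)>C\sqrt r\,(\log r)^{3/2}\big)\le r^{-7}.$$

We apply this at the points $k/r^5$, $1\le k\le r^5$, both to $Q$ and to its reversal, which has the same law. With probability at least $1-2r^{-2}\ge1-1/r$, we get $\log\varrho\le C\sqrt r(\log r)^{3/2}$. On this event, eq. (4) gives $\lambda\ge C^{-r}r^{-2r}$. □

### 3.5 Proof of Theorem 2.3

*Proof of Theorem 2.3.* **Part (i).** Let $a$ be a unit eigenvector of $\Gamma_d$ for the eigenvalue $\lambda^d$. By eq. (3),

$$\mathbb E\lambda_{\min}(G_{\mathcal H})\le\mathbb E\,a^tG_{\mathcal H}a\le\mu_{\max}\lambda^d .$$

Markov's inequality gives the first claim. So $f_j^{@}$ vanishes on each cell with probability at least $1-\mu_{\max}\pi_n\lambda^d$, and summing over the cells gives the second.

**Part (ii).** The bound on $K$ is Proposition 3.4. Given this bound, we follow the argument of Cohen, Davenport and Leviatan [3].

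The components of $\widetilde\varphi=\Gamma_d^{-1/2}\varphi_{\mathcal H}$ are orthonormal in $\mathbb L_2(\mathcal H,dx)$, and $|\widetilde\varphi|^2\le2^{jd}K^d$. Moreover $\mathbb E\widetilde G_{\mathcal H}\succeq\mu_{\min}\mathrm{Id}$. Proposition 4.2 therefore gives the probability bound.

Let $\langle\alpha,\widetilde\varphi\rangle$ be the orthogonal projection of $f$ onto the span of $\widetilde\varphi$ in $\mathbb L_2(\mathcal H,\mu)$, and let $e_{\mathcal H}$ be the residual. When the cell is kept, the fitted coefficients are $\alpha+\widetilde G_{\mathcal H}^{-1}W$, where

$$W=\frac1n\sum_{i=1}^n\widetilde\varphi(X_i)\big(e_{\mathcal H}(X_i)+\sigma\xi_i\big).$$

The summands are independent and centered, so

$$\mathbb E|W|^2\le\frac1n\big(2^{jd}K^d\|e_{\mathcal H}\|_\mu^2+\sigma^2\mu_{\max}m\big).$$

By Pythagoras' theorem, the squared loss on a kept cell is at most $\|e_{\mathcal H}\|_\mu^2+4\mu_{\max}\mu_{\min}^{-2}|W|^2$. On a discarded cell it equals $\|f\mathbb 1_{\mathcal H}\|_\mu^2$. We sum over the $2^{jd}$ cells and use $\sum_{\mathcal H}\|e_{\mathcal H}\|_\mu^2\le\inf_{g\in V_j}\|f-g\|_\mu^2$. □

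### 3.6 Useful results for the proof of Theorem 2.3

**Proposition 3.4.** *For every real factor and every $g=\langle a,v\rangle$, we have $\sup_{[0,1]}g^2\le Cr^9\int_0^1g^2$. Equivalently, $K\le Cr^9$.*

*Proof.* Each order has finitely many factors, and each has $K<\infty$. We may thus assume that $r$ is large.

We first recall the classical decay estimate for $\widehat\phi$ (see [4, Chapter 7]), keeping track of its constant. With $t_s=\sin^2(2^{-s-1}\tau)$,

$$|\widehat\phi(\tau)|=\Big|\frac{\sin(\tau/2)}{\tau/2}\Big|^r\prod_{s\ge1}P(t_s)^{1/2},\qquad t_{s-1}=4t_s(1-t_s).$$

By eq. (11) below, $P(t)\le\chi(t)^\nu$ on $[0,1]$, where $\chi(t)=\max(2,4t)$. If $t\le3/4$, then $\chi(t)\le3$. If $t>3/4$, then

$$\chi(t)\chi(4t(1-t))=\max\big(8t,\,64t^2(1-t)\big)\le9.$$

Grouping the factors from $s=L$ downwards gives $\prod_{s=1}^L\chi(t_s)\le4\cdot3^{L-1}$. For $2^{L-1}\le|\tau|<2^L$, the remaining factors satisfy

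$$\prod_{s>L}P(t_s)\le\prod_{s>L}(1-4^{L-s-1})^{-r}\le C^r.$$

Hence $|\widehat\phi(\tau)|\le C^r|\tau|^{-\kappa r}$ for $|\tau|\ge1$, where $\kappa=1-\frac12\log_23>\frac15$. For $k=\lfloor r/5\rfloor$ and large $r$, Fourier inversion shows that $\phi$ is $k$ times continuously differentiable, with $\|\phi^{(k)}\|_{\mathbb L_\infty}\le C^r$.

Now normalize $\int_0^1g^2=1$. Theorem 2.2 gives $|a|\le C^rr^{3r/2}$, and so $|g^{(k)}|\le C^rr^{3r/2}$. Fix $x\in[0,1]$ and an interval $I\subset[0,1]$ of length $r^{-7}$ that contains $x$. Let $q$ be the Taylor polynomial of $g$ at $x$, of degree $k-1$. Since $k!\ge C^{-r}r^k$, for large $r$ we have

$$\sup_I|g-q|\le C^rr^{3r/2-8k}\le C^rr^{8-r/10}\le1 .$$

In particular $\|q\|_{\mathbb L_2(I)}\le2$. Expanding $q$ in Legendre polynomials on $I$ gives

$$|g(x)|=|q(x)|\le k|I|^{-1/2}\|q\|_{\mathbb L_2(I)}\le r^{9/2}.\qquad\square$$

## 4 Appendix

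### 4.1 Properties of the Daubechies polynomial

The facts in this section are elementary or classical (see [4, 15]). We prove them in the form used above.

Eq. (1) gives $P(1/2)=2^\nu$. Since $P(y)/y^\nu$ decreases on $(0,\infty)$, it also gives

$$\tfrac12\le(1-y)^rP(y)\le1\quad(0\le y\le\tfrac12),\qquad\beta_\nu(4y)^\nu\le P(y)\le(4y)^\nu\quad(y\ge\tfrac12).\tag{11}$$

**Lemma 4.1.** *The zeros $y_i$ of $P$ are simple. Every real factor has the form $Q(z)=Q(0)\prod_i(1-\omega_iz)$, where $\omega_i+1/\omega_i=2-4y_i$, and*

$$|\omega_i|\ne1,\qquad\tfrac15\le|\omega_i|\le5,\qquad\cos(\arg\omega_i)\ge\frac1{6r^2}.$$

*The polynomial $A$ has positive coefficients, and $A_0A_\nu=\beta_\nu$.*

*Proof.* By eq. (1), the derivative of $(1-y)^rP(y)$ vanishes to order $\nu$ at $0$ and at $1$. It has degree $2\nu$, so it has no other zero, and the $y_i$ are simple. The form of $Q$ follows from its definition. We have $|\omega_i|\ne1$ because $P>0$ on $[0,1]$.

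The coefficients of $P(y/2)$ are positive and nondecreasing. The Eneström–Kakeya theorem then gives $|y_i|\le1/2$, as in [15]. Hence $|\omega_i|^{\pm1}\le|2-4y_i|+1\le5$.

On the disc $|y|\le1/2$ we have $|P'(y)|\le2\nu P(1/2)$, so $|y_i-\frac12|\ge1/(2\nu)$. Therefore $\frac12-\operatorname{Re}y_i\ge|y_i-\frac12|^2\ge1/(4\nu^2)$, and

$$\cos(\arg\omega_i)=\frac{2-4\operatorname{Re}y_i}{|\omega_i|+|\omega_i|^{-1}}\ge\frac1{6r^2}.$$

The real polynomial $A$ thus has its zeros in the open left half-plane, and so has positive coefficients. Comparing the coefficients of $z^\nu$ in the definition of $Q$ gives $A_0A_\nu=\beta_\nu$. □

**Lemma 4.2.** *We have $\theta_r=\frac32r+O(\log r)$.*

*Proof.* By eq. (11), $\frac12\beta_\nu4^\nu\le P(y)P(1-y)\le2\cdot4^\nu$ on $[0,1]$. The extremal-phase factor has no zero in the closed unit disc. By the mean value property, with $y=\sin^2(\tau/2)$,

$$\log_2A_0=\frac1{2\pi}\int_0^{2\pi}\tfrac14\log_2\big(P(y)P(1-y)\big)\,d\tau=\frac\nu2+O(\log r).$$

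Finally, $\theta_r=\nu-\log_2A_\nu=\nu+\log_2A_0-\log_2\beta_\nu$. □

### 4.2 Two matrix results

**Proposition 4.1** (Hurwitz; Asner [1]). *Let $b_0z^\nu+b_1z^{\nu-1}+\dots+b_\nu$ be a real polynomial with $b_0>0$ and all its zeros in the open left half-plane. Set $b_k=0$ for $k\notin[0,\nu]$. Then the Hurwitz matrix $(b_{2k-i})_{1\le i,k\le\nu}$ is invertible, and all its minors are nonnegative.*

**Proposition 4.2** (see [17]). *Let $Z_1,\dots,Z_n$ be independent positive semi-definite $m\times m$ matrices with $\lambda_{\max}(Z_i)\le b$. If $\lambda_{\min}(\sum_i\mathbb EZ_i)\ge t>0$, then*

$$\mathbb P\Big(\lambda_{\min}\Big(\sum_iZ_i\Big)\le t/2\Big)\le m\,e^{-t/(8b)}.$$
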